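# One-step weighted M-estimators with slowly converging preliminary estimators: the exact attainable variance in nonlinear regression

Claude

*Autonomous unpublished manuscript*

*Summary:* One-step weighted $M$-estimators in nonlinear regression depend on a factorization of the estimating function. The factorization does not affect their asymptotic variance if the preliminary estimator is $n^{1/4}$-consistent. For every $\beta\in(0,1/2)$ we find the smallest variance that a choice of factors can guarantee when the preliminary estimator is only $n^\beta$-consistent. It is a step function of $\beta$, determined by the linear relations among the derivatives of the regression function, and it is attained by an explicit estimator. For analytic models that span an infinite-dimensional space, one step is optimal for every $\beta>0$. For exponential and power regression on an interval, optimality is lost at the accuracy $\exp(-\tau\sqrt{\ln n})$, and we find the critical $\tau$. If the interval starts at zero, any consistent preliminary estimator suffices.

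## 1. Introduction

**1.1.** Suppose that a real parameter $\theta$ is to be estimated from independent observations

$$X_i=f(\theta,a_i)+\varepsilon_i,\qquad \mathbf E\varepsilon_i=0,\quad \mathbf D\varepsilon_i=\sigma^2/w(\theta,a_i),\quad i=1,\dots,n, \tag{1}$$

where the functions $f,w$ and the points $a_i$ are known. Given a preliminary estimator $\theta_n^*$, Linke [11] defines the *one-step weighted $M$-estimator*

$$\theta_n^{**}=\theta_n^*-\frac{\sum_i h_i(\theta_n^*)M_i(\theta_n^*,X_i)}{\sum_i h_i(\theta_n^*)M_i'(\theta_n^*,X_i)},\qquad M_i(t,X_i)=g_i(t)\big(X_i-f(t,a_i)\big). \tag{2}$$

Call $\theta_n^*$ *$n^\beta$-consistent* if $n^\beta(\theta_n^*-\theta)\xrightarrow{p}0$. If $h_i(t)g_i(t)=w(t,a_i)\,\partial_tf(t,a_i)$ and $\theta_n^*$ is $n^{1/4}$-consistent, then under regularity conditions $\theta^{**}_n$ has the asymptotic variance of the quasi-likelihood estimator [9]. We call this variance *optimal*.

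Remark 8 of [11] points out that the factors $g_i$ are free and produce many asymptotically equivalent estimators. Example 3 there shows that, in the Michaelis–Menten model, one particular choice makes the Newton step exact. This suggests that the factors cease to be equivalent when $\theta_n^*$ is poor. We therefore ask: *what is the smallest asymptotic variance that can be secured by the choice of $h_i$ and $g_i$, if the accuracy of $\theta_n^*$ is prescribed?*

**1.2.** Put $\langle x,y\rangle=n^{-1}\sum_i x_iy_i$ and $\|x\|^2=\langle x,x\rangle$. A function of $a$ is identified with the vector of its values at $a_1,\dots,a_n$. Write $f(t)=f(t,\cdot)$, $w(t)=w(t,\cdot)$ and $f_j(t)=\partial_t^jf(t,\cdot)/j!$. With $p_i=h_ig_i$ and $k_i=-h_ig_i'$, the estimator (2) becomes

$$\theta_n^{**}=s+\frac{\langle p(s),X-f(s)\rangle}{\langle p(s),f_1(s)\rangle+\langle k(s),X-f(s)\rangle},\qquad s=\theta_n^*. \tag{3}$$

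The variance depends on $p$ only. The bias is governed by the numbers $\langle p,f_j\rangle-\langle k,f_{j-1}\rangle$, $j\ge2$, so $k$ can be spent on cancelling them. However, a linear relation among the $f_{j-1}$ allows this only if $p$ is orthogonal to the same combination of the $f_j$. Each such combination costs exactly as much as a nuisance parameter, although the model has none.

**Remark 1.** Conversely, (3) is turned into (2) by taking $g_i=\exp(-\int k_i/p_i)$ and $h_i=p_i/g_i$. To avoid singularities, first replace $p_i$ by $1/n$ where $|p_i|<1/n$, and $k_i$ by $0$ where $|k_i|>n$. Then $g_i$ is absolutely continuous, we take $g_i'=-g_ik_i/p_i$, and every estimator constructed below changes by $O_p(1/n)$. So we work with (3).

**1.3.** One-step estimation goes back to Fisher [7] and Le Cam [10]. For a fixed estimating function whose averaged second derivative does not vanish, $n^{1/4}$-consistency is essentially necessary; see [16] and [12, Theorem 3]. Two remedies for slower preliminary estimators are known. One may repeat the Newton step [17], or add correction terms, as Linke [13] did for likelihood estimation from a homogeneous sample. Both lead out of the class (2). The paper [13] and Example 3 of [11], whose estimator comes from [15], are the closest predecessors of the present work. Explicit preliminary estimators for regression are constructed in [6, 14]. We know of no earlier bound valid for all factorizations at once.

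Several of the ideas used here are classical. Raising the order of Newton's method by a multiplier is the principle behind Halley's method [8]. In root finding the multiplier depends on the equation, whereas $g_i$ may not depend on the data, and this is the source of our lower bounds. Estimating equations linear in the parameter were studied by Durbin [5]. The integration used in Theorem 4(a) is familiar from estimation in differential equations [3, 4].

**1.4.** The paper is organized as follows. In §2 we construct the best factors, prove a matching lower bound, and describe the bound for analytic models. In §3 we treat the three models of [11], and find the critical accuracy for exponential and power regression. All proofs are in §4.

## 2. Main results

**2.1.** Fix an integer $r\ge1$. We use the following assumptions.

$(\mathbf R_1)$. The parameter set $\Theta$ is an open interval. The points $a_i$, which may depend on $n$, lie in a compact metric space $A$, and their empirical measures converge weakly to a measure $\mu$ with support $A$. The errors are $\varepsilon_i=\sigma\xi_i/\sqrt{w(\theta,a_i)}$, where $\sigma>0$ and the $\xi_i$ are i.i.d. with mean $0$ and variance $1$.

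$(\mathbf R_2)$. The functions $w>0$, $\partial_tw$ and $\partial_t^jf$, $0\le j\le r+1$, are continuous on $\Theta\times A$.

Define two spaces of continuous functions on $A$. The first is $L_r(t)=\operatorname{span}\{f_1(t),\dots,f_{r-1}(t)\}$, and the second is

$$N_r(t)=\Big\{\sum_{j=2}^rc_jf_j(t):\ \sum_{j=2}^rc_jf_{j-1}(t)=0\ \text{ on }A\Big\}. \tag{4}$$

In particular, $L_1=N_1=\{0\}$. Put

$$I_r(t)=\min_{v\in N_r(t)}\int w(t)\big(f_1(t)-v\big)^2\,d\mu. \tag{5}$$

Then $I_1\ge I_2\ge\cdots$, and $\sigma^2/I_1(\theta)$ is the optimal variance.

Call $\theta$ *$r$-regular* if $\dim L_r(t)$ and $\dim N_r(t)$ are constant near $\theta$. Such points form an open dense set, because $\dim L_r$ and $\dim L_r+\dim N_r$ are the ranks of the continuous families $\{f_{j-1}\}$ and $\{(f_{j-1},f_j)\}$, $2\le j\le r$.

Let $v(s)\in N_r(s)$ minimize $\langle w(s),(f_1(s)-v)^2\rangle$. Define $p(s)$ and $k(s)\in L_r(s)$ by

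$$p(s)=w(s)\big(f_1(s)-v(s)\big),\qquad \langle k(s),f_{j-1}(s)\rangle=\langle p(s),f_j(s)\rangle,\quad j=2,\dots,r. \tag{6}$$

This requires only linear algebra in dimension less than $r$, and does not involve the observations. Where (6) has no unique solution, put $p=1$ and $k=0$.

**Theorem 1.** *Assume $(R_1)$ and $(R_2)$. Let $\theta$ be $r$-regular and $I_r(\theta)>0$. Then, for every $n^{1/(2r+2)}$-consistent $\theta_n^*$, the estimator* (3), (6) *is defined with probability tending to $1$, and*

$$\sqrt n(\theta_n^{**}-\theta)\Longrightarrow\mathcal N\big(0,\sigma^2/I_r(\theta)\big). \tag{7}$$

For $r=1$ this is the estimator of [11] with $g_i\equiv1$. Since $I_2=I_1$, the choice $r=2$ already replaces $n^{1/4}$ by $n^{1/6}$ at no cost.

**2.2.** The lower bound holds for a class containing all estimators (2). A statistic is *fractional-linear over $\theta_n^*$* if it has the form

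$$\widehat\theta_n=\frac{c_0(\theta_n^*)+\sum_ic_i(\theta_n^*)X_i}{d_0(\theta_n^*)+\sum_id_i(\theta_n^*)X_i},$$

with arbitrary coefficient functions, which may depend on $n$ and on the design.

To model a preliminary estimator that is no better than its stated accuracy, we round to a grid. A *grid estimator with mesh $\delta_n$* is $\theta_n^*=\delta_n\lfloor\widetilde\theta_n/\delta_n\rfloor$, where $\widetilde\theta_n-\theta=o_p(\delta_n)$ for every $\theta$.

We say that $\widehat\theta_n$ *obeys the bound $I$* at $\theta$ if the following implication holds. If $\sqrt n(\widehat\theta_n-\theta)=O_p(1)$, then $I(\theta)>0$, and the limit law of $\sqrt n(\widehat\theta_n-\theta)$, if there is one, has variance at least $\sigma^2/I(\theta)$.

**Theorem 2.** *Assume $(R_1)$ and $(R_2)$, and let $\delta_n\to0$ and $\sqrt n\,\delta_n^r\to\infty$. Then every statistic that is fractional-linear over a grid estimator with mesh $\delta_n$ obeys the bound $I_r$ at almost every $\theta$.*

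Taking $\delta_n=n^{-\beta'}$ with $\beta<\beta'<1/(2r)$, we obtain the answer to the question of 1.1.

**Corollary 1.** *Assume $(R_1)$ and $(R_2)$, and suppose that some estimator has error $O_p(n^{-1/2})$ for every $\theta$. Let*

$$\frac1{2r+2}\le\beta<\frac1{2r}.$$

*At the $r$-regular points with $I_r>0$, one choice of factors in* (2) *gives the variance $\sigma^2/I_r$ for all $n^\beta$-consistent preliminary estimators. There is an $n^\beta$-consistent preliminary estimator for which no choice of factors gives a smaller variance on a set of positive measure. For this preliminary estimator, the rate $n^{-1/2}$ is lost at almost every point where $I_r=0$.*

**Remark 2.** A null set must be excluded, since a constant statistic is fractional-linear. Also, the bound concerns one step of the form (2). It does not apply to several steps, or to the corrected estimators of [13].

**2.3.** Now let $(R_2)$ hold for all $r$, and let each $f(\cdot,a)$ be real-analytic on $\Theta$. Let $V$ be the linear span of the functions $1$ and $f(\cdot,a)$, $a\in A$. Put $m=\dim V-1$, and suppose that $m\ge1$. Thus $m$ is the dimension of the affine hull of the curve $t\mapsto f(t)$. For $m<\infty$ put

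$$W=V+tV,\qquad \kappa=\dim W-m-2.$$

**Theorem 3.** *Under these assumptions and $(R_1)$, all points $\theta$ outside a countable set are $r$-regular for every $r$ and have the following properties.*

(a) *If $m=\infty$, then $N_r(\theta)=\{0\}$ for all $r$.*

(b) *If $m<\infty$, then $0\le\kappa\le m$ and*

$$\dim N_r(\theta)=\min\{(r-m-1)_+,\ \kappa\}.$$

*If $\kappa=m$, then $I_{2m+1}(\theta)=0$.*

(c) *If $m<\infty$, $r=m+1+\kappa$ and $I_r(\theta)>0$, then* (7) *holds for every consistent $\theta_n^*$.*

*Moreover, for $m<\infty$ we have $\kappa=0$ if and only if $f(t,a)=P(t,a)/Q(t)$, where $P$ and $Q$ are polynomials in $t$ of degree at most $m$.*

Hence, if $m=\infty$, one step gives the optimal variance for every $\beta>0$. If $m<\infty$, it does so for $\beta\ge1/(2m+4)$. As $\beta$ decreases further, one nuisance direction appears at each of the values

$$\frac1{2m+4},\ \frac1{2m+6},\ \dots,\ \frac1{2m+2\kappa+2}.$$

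Below the last of them the rate of $\theta_n^*$ no longer matters.

## 3. Applications to regression problems

**3.1.** We begin with $m<\infty$. The statements in the examples hold for almost every $\theta$.

**Example 1.** Let $f(t,a)=b(a)\phi(t)$ with analytic $\phi$, and let $w=1$. For $r=2$, system (6) gives $g_i=|\phi'|^{-1/2}$, which is Halley's method. The space $N_3$ is spanned by $f_1$ times the Schwarzian derivative of $\phi$. Unless $\phi$ is fractional-linear, the optimal variance is attainable for $\beta\ge1/6$, while for $\beta<1/6$ even the rate $n^{-1/2}$ cannot be guaranteed.

**Example 2** ([11, Example 2]). Let $f(t,a)=b_1(a)t+b_2(a)\phi(t)$, with $b_1,b_2$ linearly independent. Let $\phi$ be analytic and not a ratio of polynomials of degrees at most two and one. Then $m=2$, $\kappa=1$, and $N_r=\operatorname{span}\{b_2\}$ for $r\ge4$. The optimal variance is attainable for $\beta\ge1/8$. For $\beta<1/8$ the best variance is

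$$\sigma^2\Big/\min_c\int w\,(b_1-cb_2)^2\,d\mu.$$

This is the smallest variance among the linear estimators of [6], which eliminate $\phi(\theta)$ as if it were a free parameter. So below $1/8$ no choice of factors improves on them.

**Example 3** ([11, Examples 1 and 3]). Let $a$ take $m$ distinct positive values. In the Michaelis–Menten model $f(t,a)=b(a)/(1+at)$, $b>0$, we have $\kappa=0$, and any consistent $\theta_n^*$ suffices. By Theorem 3, only rational models have $\kappa=0$.

The model $f(t,a)=\sqrt{1+at}$ is at the other extreme. The functions $1$ and $\sqrt{1+at}$ have different branch points, so they are linearly independent over the rational functions, and $\kappa=m$. One step is optimal for $\beta\ge1/(2m+4)$, and cannot guarantee the rate $n^{-1/2}$ for $\beta<1/(4m+2)$.

**3.2.** For $m=\infty$, Theorem 3 leaves open what happens when $\theta_n^*$ converges more slowly than any power of $n$. We settle this for

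$$f(t,a)=(1+\lambda at)^{1/\lambda},\qquad \lambda\ne-1,\quad 1/\lambda\notin\{1,2,\dots\}, \tag{8}$$

where $f(t,a)=e^{at}$ for $\lambda=0$. The value $\lambda=2$ gives the square-root model. The excluded values give the Michaelis–Menten model and polynomial models.

Let $A=[a_-,a_+]$ with $0\le a_-<a_+$, and let $a_i=a_-+(a_+-a_-)i/n$. Assume $(R_1)$, that $1+\lambda at>0$ on $\Theta\times A$, and that $w>0$ is continuously differentiable in $(t,a)$. Put

$$x_t(a)=\frac a{1+\lambda at},\qquad x_\pm(t)=x_t(a_\pm),\qquad \rho(t)=\frac{\sqrt{x_+(t)}+\sqrt{x_-(t)}}{\sqrt{x_+(t)}-\sqrt{x_-(t)}}.$$

Let $c(t)=\int wf_1f\,d\mu\big/\int wf^2d\mu$ if $a_->0$, and $c(t)=0$ if $a_-=0$. Define

$$I_\infty(t)=\int w(t)\big(f_1(t)-c(t)f(t)\big)^2d\mu .$$

If $a_-=0$, then $I_\infty=I_1$. If $a_->0$, then $0<I_\infty<I_1$, and $I_\infty$ corresponds to the model in which $f$ has an unknown constant multiplier. Finally, put

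$$\begin{aligned}p(s)&=w(s)\big(f_1(s)-c(s)f(s)\big),\\ k(s,a)&=\frac{1+\lambda}{(1+\lambda as)^2f(s,a)}\int_a^{a_+}p(s,y)f(s,y)\,dy-\lambda x_s(a)p(s,a).\end{aligned} \tag{9}$$

**Theorem 4.** (a) *For every consistent $\theta_n^*$, the estimator* (3), (9) *satisfies* (7) *with $I_\infty$ in place of $I_r$. In particular, it is optimal if $a_-=0$.*

(b) *Let $a_->0$ and $\theta_n^*-\theta=O_p(e^{-\tau\sqrt{\ln n}})$, where $\tau>0$ and $2\tau^2>\ln\rho(\theta)$. Then the estimator* (3), (6) *with*

$$r=\big\lceil\sqrt{\ln n}/(2\tau)+(\ln n)^{1/4}\big\rceil$$

*is asymptotically normal with the optimal variance $\sigma^2/I_1(\theta)$.*

(c) *Let $a_->0$, $\delta_n\to0$ and $\delta_n\ge e^{-\tau\sqrt{\ln n}}$. Then every statistic that is fractional-linear over a grid estimator with mesh $\delta_n$ obeys the bound $I_\infty$ at almost every $\theta$ with $2\tau^2<\ln\rho(\theta)$.*

So for $a_->0$ the best variance has a single jump, from $\sigma^2/I_1$ to $\sigma^2/I_\infty$, at the accuracy

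$$\exp\Big(-\sqrt{\tfrac12\ln\rho(\theta)\,\ln n}\Big).$$

The case $2\tau^2=\ln\rho(\theta)$ is not considered. The jump can be large: for $f=e^{at}$, $w=1$, $A=[1,2]$ and $\theta$ near $0$, the ratio $I_1/I_\infty$ is close to $28$.

## 4. Proofs

The letter $C$ denotes positive constants that depend on neither $n$ nor, when it grows with $n$, on $r$.

**4.1.** We first prove Theorems 1 and 3. Put

$$B(s,t)=\langle p(s)-(t-s)k(s),\,f(t)-f(s)\rangle-(t-s)\langle p(s),f_1(s)\rangle .$$

Its formal Taylor series in $t$ is

$$\sum_{j\ge2}(t-s)^j\big(\langle p(s),f_j(s)\rangle-\langle k(s),f_{j-1}(s)\rangle\big). \tag{10}$$

Let $U_n=[\theta-\eta_n,\theta+\eta_n]$, where $n^{-1/2}\le\eta_n\to0$. For a nonrandom continuously differentiable vector function $y(s)$,

$$\mathbf E\sup_{s\in U_n}|\langle y(s)-y(\theta),\varepsilon\rangle|\le\int_{U_n}\mathbf E|\langle y'(s),\varepsilon\rangle|\,ds\le\frac{C\eta_n}{\sqrt n}\sup_{U_n}\|y'\|. \tag{11}$$

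**Lemma 1.** *Suppose that $\mathbf P(\theta_n^*\in U_n)\to1$ and that the following conditions hold, with suprema over $s\in U_n$.*

(i) *$p$ is continuously differentiable, $\sup\|p'(s)\|\le C$, and $p(\theta)$ converges uniformly on $A$ to a continuous function $p^\circ$ with*

$$\int p^\circ f_1(\theta)\,d\mu=\int \frac{(p^\circ)^2}{w(\theta)}\,d\mu=I>0.$$

(ii) *$\eta_n\sup\|k(s)\|\to0$ and $\eta_n\sqrt n\,\sup|\langle k(s),\varepsilon\rangle|\xrightarrow{p}0$.*

(iii) *$\sqrt n\sup|B(s,\theta)|\to0$.*

*Then the estimator* (3) *is defined with probability tending to $1$, and $\sqrt n(\theta_n^{**}-\theta)\Longrightarrow\mathcal N(0,\sigma^2/I)$.*

*Proof.* With $s=\theta_n^*$ we have the identity

$$\theta_n^{**}-\theta=\frac{B(s,\theta)+\langle p(s),\varepsilon\rangle-(\theta-s)\langle k(s),\varepsilon\rangle}{\langle p(s),f_1(s)\rangle+\langle k(s),f(\theta)-f(s)\rangle+\langle k(s),\varepsilon\rangle}.$$

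By (i) and (ii), the denominator tends to $I$ in probability. By (11) and (i)–(iii), the numerator equals $\langle p(\theta),\varepsilon\rangle+o_p(n^{-1/2})$. Lindeberg's theorem gives $\sqrt n\langle p(\theta),\varepsilon\rangle\Longrightarrow\mathcal N(0,\sigma^2I)$. $\square$

By (11), condition (ii) holds whenever $k$ is continuously differentiable and $\|k\|+\|k'\|\le C$ on $U_n$.

*Proof of Theorem 1.* Choose $J\subset\{2,\dots,r\}$ so that the $f_{j-1}(\theta)$, $j\in J$, form a basis of $L_r(\theta)$. By regularity, the $f_{j-1}(s)$, $j\in J$, form a basis of $L_r(s)$ for $s$ near $\theta$. For $l\in\{2,\dots,r\}\setminus J$ write

$$f_{l-1}(s)=\sum_{j\in J}c_{lj}(s)f_{j-1}(s).$$

The $c_{lj}$ are continuously differentiable, and $N_r(s)$ is spanned by the functions

$$f_l(s)-\sum_{j\in J}c_{lj}(s)f_j(s). \tag{12}$$

By regularity again, a fixed subfamily of (12) is a basis of $N_r(s)$ on a closed interval $U$ around $\theta$.

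The Gram matrices of these two bases, with or without the weight $w(s)$, converge uniformly on $U$ to the corresponding matrices in $L^2(\mu)$. The limits are nonsingular because $\mu$ has support $A$. So for large $n$ the function $v(s)$ is unique, and $p(s)$ is continuously differentiable, with $p$ and $p'$ bounded uniformly in $n$, $s\in U$ and $a$. Also $p(\theta)\to w(\theta)(f_1(\theta)-v^\circ)$, where $v^\circ$ is the minimizer in (5). This gives (i) with $I=I_r(\theta)$.

The equations for $k$ in (6) with $j\in J$ have a unique solution in $L_r(s)$, and this solution is bounded together with its derivative. The remaining equations follow from them, since $p(s)$ is orthogonal to the functions (12). This gives (ii).

Taylor's formula and (6) now yield

$$|B(s,t)|\le C|t-s|^{r+1},\qquad s,t\in U. \tag{13}$$

We can choose $\eta_n=o(n^{-1/(2r+2)})$ with $\mathbf P(\theta_n^*\in U_n)\to1$. Then (iii) holds, and Lemma 1 applies. $\square$

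*Proof of Theorem 3.* The Wronskian of linearly independent analytic functions has isolated zeros. Hence, for a space $E$ of analytic functions and a fixed $j$, the Taylor coefficients of orders $0,\dots,j-1$ at $\theta$ have rank $\min\{j,\dim E\}$ as functionals on $E$, unless $\theta$ lies in a discrete set. We exclude these sets for all $j$, for $E=V$ and, if $m<\infty$, for $E=W$.

The linear relations among the coefficients of orders $0,\dots,r-1$ on $V$ form a space of dimension $(r-m-1)_+$. Since $1\in V$, they do not involve order $0$. So they are exactly the vectors $(c_2,\dots,c_r)$ with $\sum c_jf_{j-1}(\theta)=0$. This proves (a).

Let $m<\infty$. Clearly $\dim W\le2m+2$. Also $W\ne V$, since otherwise $V$ would contain all polynomials. Thus $0\le\kappa\le m$.

The space $W$ is spanned by $1$, $t$, $f(\cdot,a)$ and $(t-\theta)f(\cdot,a)$. The relations among the coefficients of orders $0,\dots,r$ on $W$ therefore do not involve orders $0$ and $1$. They are exactly the vectors $(c_2,\dots,c_r)$ with

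$$\sum c_jf_{j-1}(\theta)=\sum c_jf_j(\theta)=0,$$

and they form a space of dimension $(r-m-1-\kappa)_+$. Subtracting the two dimensions gives the formula in (b). For each $r$, the dimensions of $L_r$ and $N_r$ are constant off a discrete set, which proves regularity. If $\kappa=m$, then $N_{2m+1}(\theta)$ fills the $m$-dimensional span of all $f_j(\theta)$, $j\ge1$. It therefore contains $f_1(\theta)$.

For (c), note that $B(s,\cdot)\in W$. By (13), it has a zero of order at least $r+1=\dim W$ at $s$. For $s$ near $\theta$ the Wronskian of $W$ does not vanish, so $B(s,\cdot)\equiv0$. Lemma 1 then applies however slowly $\eta_n$ tends to $0$.

The last assertion is an elementary fact about products of subspaces (compare [1]). If $\kappa=0$, then $V_1=\{\phi\in V:t\phi\in V\}$ has codimension one in $V$. The successive conditions $\phi\in V_1$, $t\phi\in V_1$, …, $t^{m-1}\phi\in V_1$ impose at most $m$ linear constraints. Hence $\phi,t\phi,\dots,t^m\phi\in V$ for some $\phi\ne0$. These functions form a basis of $V$, and $1\in V$ gives $\phi=1/Q$ with $\deg Q\le m$. Conversely, if $f=P/Q$ as stated, then $W$ is spanned by the $t^j/Q$, $0\le j\le m+1$, so $\kappa=0$. $\square$

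**4.2.** The lower bounds rest on two elementary facts and one lemma.

First, the squares of the sums $\sum y_i\xi_i$ with $\sum y_i^2\le C$ are uniformly integrable. Indeed, $\xi_i$ is the sum of a bounded centred variable, whose contribution has a bounded fourth moment, and a centred variable of arbitrarily small variance.

Second, let $G\subset[-\delta,\delta]$ have measure at least $\delta/4$, and let $q(u)=\sum_{j=0}^Rq_ju^j$ with $R\ge1$. Then the following Remez-type inequality holds:

$$|q_j|\le(40e)^R\,\delta^{-j}\sup_G|q|. \tag{14}$$

To see this, let $\delta=1$ and pick $R+1$ points of $G$ with gaps at least $1/(10R)$. The coefficients of the $l$-th Lagrange basis polynomial are at most $(20R)^R/(l!(R-l)!)$ in absolute value. The sum of these bounds is $(40R)^R/R!\le(40e)^R$.

**Lemma 2.** *Let $\delta_n\to0$ and $\sqrt n\,\delta_n\to\infty$. Let $\widehat\theta_n$ be fractional-linear over a grid estimator with mesh $\delta_n$. For almost every $\theta$ at which $\sqrt n(\widehat\theta_n-\theta)=O_p(1)$, there are, along a subsequence, nonrandom $\alpha\in\mathbb R$, $p,k\in\mathbb R^n$ and sets $G\subset[-\delta_n,\delta_n]$ of measure at least $\delta_n/4$, such that*

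$$\|p\|+\delta_n\|k\|\le C,\qquad \sup_{u\in G}|b(u)|\le Cn^{-1/2}, \tag{15}$$

*where $b(u)=\alpha-u+\langle p-uk,\,f(\theta+u)-f(\theta)\rangle$.*

*Suppose, in addition, that $\langle p,f_1(\theta)\rangle\to1$ and $\langle p,v\rangle\to0$ for every $v$ in a finite-dimensional space $N$ of continuous functions. Then $\widehat\theta_n$ obeys at $\theta$ the bound $\min_{v\in N}\int w(\theta)(f_1(\theta)-v)^2d\mu$.*

*Proof.* Write $\mathbf P_t$ for the distribution when the parameter equals $t$. An undefined value of $\widehat\theta_n$ is counted as infinite. Let $S$ be the set of those $t$ in a fixed bounded interval for which

$$\sup_{n\ge K}\mathbf P_t\big(\sqrt n|\widehat\theta_n-t|>K\big)\to0\quad\text{as }K\to\infty .$$

This is a Borel set, and it consists of the points where the error is $O_p(n^{-1/2})$. By Egorov's theorem, $S$ is exhausted up to a null set by sets $S'$ on which both this convergence and $\mathbf P_t(|\widetilde\theta_n-t|\ge\delta_n/4)\to0$ are uniform.

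Almost every point lies in the middle half of its grid cell for infinitely many $n$. Indeed, the set of points that fail to do so for all $n\ge n_0$ occupies at most half of each such cell, so it has no density points.

Take a density point $\theta\in S'$ with this property and pass to the corresponding subsequence. Let $\theta+G$ be the intersection of $S'$ with the middle half of the cell of $\theta$. Then $0\in G$, and $G$ has measure at least $\delta_n/4$ for large $n$.

Uniformly in $u\in G$, with $\mathbf P_{\theta+u}$-probability tending to $1$, the estimator $\theta_n^*$ equals the left end of this cell. On that event

$$\widehat\theta_n=\theta+\frac{\alpha+\langle p,X-f(\theta)\rangle}{d+\langle k,X-f(\theta)\rangle},$$

where the coefficients are nonrandom and do not depend on $u$. Normalize them by $\max\{\|p\|,\delta_n\|k\|,|d|\}=1$. Put

$$\Delta(u)=f(\theta+u)-f(\theta),\qquad D(u)=d+\langle k,\Delta(u)\rangle,\qquad b(u)=\alpha+\langle p,\Delta(u)\rangle-uD(u).$$

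Under $\mathbf P_{\theta+u}$, on the same event,

$$\sqrt n(\widehat\theta_n-\theta-u)=\frac{Z_n(u)}{D(u)+\langle k,\varepsilon\rangle},\qquad Z_n(u)=\sqrt n\big(b(u)+\langle p-uk,\varepsilon\rangle\big). \tag{16}$$

Take any sequence $u_n\in G$. The left side of (16) is $O_p(1)$. Moreover, $D(u_n)=O(1)$, $\|p-u_nk\|\le2$, and $\langle k,\varepsilon\rangle=O_p(1/(\sqrt n\delta_n))=o_p(1)$. It follows that $\sqrt n\,b(u_n)=O(1)$. Hence $\sup_G|b|\le Cn^{-1/2}$, and the variables $Z_n^2(u_n)$ are uniformly integrable.

If $D(u_n)\to0$ along a further subsequence, then $Z_n(u_n)\xrightarrow{p}0$, and so its variance tends to $0$. Thus

$$D(u_n)\to0\quad\text{implies}\quad\|p-u_nk\|\to0. \tag{17}$$

Suppose that $d\to0$ along a subsequence. By (17) with $u_n=0$, we get $\|p\|\to0$. Now choose $u_n\in G$ with $|u_n|\ge\delta_n/10$. Then

$$u_nD(u_n)=b(0)-b(u_n)+\langle p,\Delta(u_n)\rangle=o(\delta_n).$$

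So $D(u_n)\to0$, and (17) gives $\delta_n\|k\|\to0$. This contradicts the normalization. Hence $|d|$ stays away from zero, and dividing all the coefficients by $d$ gives (15).

Now $d=1$, and (16) at $u=0$ reads $\sqrt n(\widehat\theta_n-\theta)=Z_n(0)+o_p(1)$. By uniform integrability, a limit law, if it exists, has variance $\lim\sigma^2\langle p,p/w(\theta)\rangle$. For $v\in N$, the Cauchy–Schwarz inequality gives

$$1=\lim\langle p,f_1(\theta)-v\rangle^2\le\liminf\langle p,p/w(\theta)\rangle\int w(\theta)\big(f_1(\theta)-v\big)^2d\mu .$$

Since $\|p\|\le C$, both parts of the bound follow. $\square$

*Proof of Theorem 2.* Take $\theta,p,k$ from Lemma 2, and put

$$b_1=\langle p,f_1(\theta)\rangle-1,\qquad b_j=\langle p,f_j(\theta)\rangle-\langle k,f_{j-1}(\theta)\rangle,\quad j\ge2. \tag{18}$$

For $|u|\le\delta_n$ we have $\|p-uk\|\le C$, and therefore

$$b(u)=\alpha+\sum_{j=1}^rb_ju^j-\langle k,f_r(\theta)\rangle u^{r+1}+O(\delta_n^{r+1}).$$

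By (14) and (15), $|b_j|\le C\delta_n^{-r}(n^{-1/2}+\delta_n^{r+1})\to0$ for $1\le j\le r$. In particular, $\langle p,f_1(\theta)\rangle\to1$. If $v=\sum c_jf_j(\theta)$ is as in (4), the terms with $k$ cancel, and $\langle p,v\rangle=\sum c_jb_j\to0$. It remains to apply the last part of Lemma 2 with $N=N_r(\theta)$. $\square$

**4.3.** We turn to Theorem 4. In the model (8), $f(s+u)=f(s)(1+\lambda x_su)^{1/\lambda}$, and so

$$f_j(s)=\gamma_jf(s)x_s^j,\qquad \gamma_j=\frac1{j!}\prod_{l=0}^{j-1}(1-\lambda l),\qquad \frac{C^{-j}}{j!}\le|\gamma_j|\le C^j .$$

For a polynomial $P$ put

$$\mathcal KP(x)=(1+\lambda)\int_0^xP(y)\,dy-\lambda xP(x).$$

Then $\mathcal K(\gamma_{j-1}x^{j-1})=\gamma_jx^j$. Hence, for $P(x)=\sum_{j=2}^rc_j\gamma_{j-1}x^{j-1}$,

$$\sum_{j=2}^rc_j\big(\langle p,f_j(s)\rangle-\langle k,f_{j-1}(s)\rangle\big)=\langle p,f(s)\,\mathcal KP(x_s)\rangle-\langle k,f(s)P(x_s)\rangle. \tag{19}$$

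The same identity holds with integration in $a$ in place of $\langle\cdot,\cdot\rangle$.

Let $|P|_s$ be the maximum of $|P|$ on $[x_-(s),x_+(s)]$. Let $T_j$ be the Chebyshev polynomials, and put

$$z_s(x)=\frac{x_+(s)+x_-(s)-2x}{x_+(s)-x_-(s)}.$$

Then $z_s(0)+\sqrt{z_s(0)^2-1}=\rho(s)$. We use two classical inequalities [2, Section 5.1]. If $P$ has degree at most $r$ and $|P|\le1$ on $[-1,1]$, then $|P'|\le r^2$ on $[-1,1]$ (Markov), and $|P(z)|\le T_r(z)\le(z+\sqrt{z^2-1})^r$ for $z>1$ (Chebyshev).

*Proof of Theorem 4(a).* Fix $s$, and put $H(a)=\int_a^{a_+}p(s,y)f(s,y)\,dy$ and $\Pi(a)=\int_0^{x_s(a)}P(y)\,dy$. We have $H(a_+)=0$. Also $H(a_-)\Pi(a_-)=0$: the first factor vanishes if $a_->0$, by the choice of $c(s)$, and the second vanishes if $a_-=0$. Since $\partial_ax_s=(1+\lambda as)^{-2}$, integration by parts in (9) gives

$$\int_Ak(s)f(s)P(x_s)\,da=\int_Ap(s)f(s)\,\mathcal KP(x_s)\,da$$

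for every polynomial $P$.

By (10) and (19), the version of $B(s,t)$ with integration against $\mu$ in place of $\langle\cdot,\cdot\rangle$ vanishes for all $s,t$ near $\theta$. The quantity $B(s,t)$ itself is a Riemann sum for this integral, and the integrand is uniformly Lipschitz in $a$. So $B(s,t)=O(1/n)$ uniformly. The functions (9) do not depend on $n$ and are continuously differentiable in $s$. Lemma 1 therefore applies with $I=I_\infty(\theta)$, however slowly $\eta_n$ tends to $0$. $\square$

*Proof of Theorem 4(b).* Take $\eta_n=e^{-\tau\sqrt{\ln n}}\ln n$. The $f_j(s)$ are linearly independent, so $N_r(s)=\{0\}$ and $p=wf_1$. Condition (i) holds with $I=I_1(\theta)$.

Let $\deg P<r$ and $s\in U_n$. By Markov's inequality, $|P|\ge|P|_s/2$ on a subinterval of $[x_-(s),x_+(s)]$ of length $1/(Cr^2)$. For large $n$ this subinterval contains at least $n/(Cr^2)$ of the points $x_s(a_i)$. This and Chebyshev's inequality give

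$$|P|_s\le Cr\,\|f(s)P(x_s)\|,\qquad |\mathcal KP|_s\le C\rho(s)^r|P|_s. \tag{20}$$

By the first inequality, (6) has a unique solution $k(s)=f(s)P_s(x_s)$, where $\deg P_s<r$ and $P_s(0)=0$. By (6), the right side of (19) vanishes for $P=P_s$. Together with (20), this yields

$$\|k(s)\|^2\le C|\mathcal KP_s|_s\le Cr\rho(s)^r\|k(s)\|.$$

Since $r\eta_n\to0$, we have $\rho(s)^r\le C\rho(\theta)^r$. Therefore

$$\Lambda:=\sup_{s\in U_n}|P_s|_s\le Cr^2\rho(\theta)^r=\exp\Big(\Big(\frac{\ln\rho(\theta)}{2\tau}+o(1)\Big)\sqrt{\ln n}\Big).$$

As $\ln\rho(\theta)<2\tau^2$, it follows that $r\eta_n\Lambda\to0$.

Expand $k(s)=\sum_{j<r}q_j(s)e_j(s)$, where $e_j(s)=f(s)T_j(z_s(x_s))$. The Chebyshev coefficients satisfy $|q_j(s)|\le2\Lambda$. Also $\|e_j\|\le C$ and, by Markov's inequality, $\|e_j'\|\le Cr^2$. Applying (11) to each $e_j$, we get

$$\mathbf E\sup_{s\in U_n}|\langle k(s),\varepsilon\rangle|\le Cr\Lambda(1+r^2\eta_n)\,n^{-1/2}.$$

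This proves (ii).

Finally, the series (10) converges to $B$, and its terms with $j\le r$ vanish. Hence

$$\sup_{s\in U_n}|B(s,\theta)|\le(1+\Lambda)(C\eta_n)^{r+1}\le n^{-1/2}\exp\Big(-\tau(\ln n)^{3/4}+O\big(\sqrt{\ln n}\,\ln\ln n\big)\Big).$$

This proves (iii), and Lemma 1 applies. $\square$

*Proof of Theorem 4(c).* Take $\theta,p,k$ from Lemma 2, with $2\tau^2<\ln\rho(\theta)$. We omit the argument $\theta$ below. Choose $\nu$ with

$$\frac1{\ln\rho}<\nu<\frac1{2\tau^2},$$

and put $\ell=\ln(1/\delta_n)$ and $r=\lceil\nu\ell\rceil$. Then $r\to\infty$ and $r\ell\le(\nu\tau^2+o(1))\ln n$.

The Taylor coefficients (18) of $b(u)$ satisfy $|b_j|\le C^j/\delta_n$. So on $[-\delta_n,\delta_n]$ the function $b$ differs from its Taylor polynomial of degree $2r$ by at most $C^r\delta_n^{2r}$. By (14) and (15),

$$\max_{1\le j\le r}|b_j|\le C^r\big(\delta_n^{-r}n^{-1/2}+\delta_n^r\big).$$

Because $\nu\tau^2<1/2$ and $r\delta_n\to0$, the right side tends to $0$ even after multiplication by $C^rr!$, for any fixed $C$. In particular, $\langle p,f_1\rangle\to1$.

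Apply (19) to $P(x)=xT_{r-2}(z_\theta(x))$. Its coefficients are at most $C^r$ in absolute value, so $|c_j|\le C^rr!$. The left side of (19) equals $\sum c_jb_j$ and thus tends to $0$. On $[x_-,x_+]$ we have $|P|\le C$ and

$$\mathcal KP=(1+\lambda)\int_0^{x_-}P(y)\,dy+O(1).$$

Since $\lambda\ne-1$, $\|p\|\le C$ and $\|k\|\le C/\delta_n$, we conclude that

$$|\langle p,f\rangle|\int_0^{x_-}P(y)\,dy\le C/\delta_n. \tag{21}$$

Choose $y_0\in(0,x_-)$ so small that $\rho_0=z_\theta(y_0)+\sqrt{z_\theta(y_0)^2-1}$ satisfies $\nu\ln\rho_0>1$. The polynomial $P$ is nonnegative on $[0,x_-]$, and $P(y)\ge y\rho_0^{r-2}/2$ on $[0,y_0]$. Hence

$$\delta_n\int_0^{x_-}P(y)\,dy\ge C^{-1}e^{(\nu\ln\rho_0-1)\ell}\to\infty .$$

By (21), $\langle p,f\rangle\to0$. The last part of Lemma 2, with $N=\operatorname{span}\{f(\theta)\}$, gives the bound $I_\infty$. $\square$
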